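\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Bounded-Arity Queries for Symmetric Problems on Small Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds for clearing an auction are usually proved for algorithms that only compare prices. Ramsey's theorem extends such bounds to decision trees that may ask any yes/no question about a bounded number of prices, but it needs an enormous price range. We study deterministic trees of this kind when the range is linear in the number $n$ of orders.

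Take any statistic of $n$ unit orders that is symmetric, depends on the prices only through their relative order, and is Lipschitz (changing one order changes it by at most one). Fix the arity and a constant $0<\gamma\le1$. We prove that if $T$ arbitrary queries approximate the statistic on a range of at least $3n/\gamma$ prices, then $O(T+n)$ comparisons approximate it with an additional error of $\gamma n$. The statement is false without an additional error. For symmetric Lipschitz statistics on any finite domain, we also show that lower bounds on the number of samples imply lower bounds on the number of deterministic queries.

For exact computation, we give a lower bound that applies to every symmetric function. It shows that element distinctness on $\{1,\dots,n\}$ needs $(\frac12-o(1))\,n\log_2 n$ deterministic binary queries. This is optimal up to the constant and improves Boppana's 1994 bound of $\Omega(n\sqrt{\log n})$.
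\end{abstract}

\paragraph{Key words:} Decision Trees, Element Distinctness, Call Auctions, Sample Complexity.

\section{Introduction}

An exchange holds a list of $n$ orders, each a bid or an ask for one unit at some limit price. It wants to know a statistic of this list. Examples are the largest volume that can be traded, the largest volume that can be traded using a given number of transaction prices, and the number of occupied price levels. None of these depends on how the list is arranged or on anything about the prices except their relative order, and each changes by at most one when one order is replaced. For such a statistic there are two tasks.

\begin{description}
\item[Task 1:] Estimate the statistic to within $\eps n$.
\item[Task 2:] Compute the statistic exactly.
\end{description}

One method serves for both.

\begin{description}
\item[Median splitting:] Divide the orders into those below, at, and above the median price, and recurse on the two outer parts. Stop after $h$ levels, and answer from the numbers of bids and asks in each part. This takes $O(nh)$ comparisons, and with $h$ about $\log n$ it sorts the list.
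\end{description}

Prices, however, are small integers. An algorithm may look at their digits, hash them, or add two of them. To cover all such operations at once, Garg and Sarswat~\cite{GS24} analyze call auctions in the \emph{binary query model}, where one step evaluates an arbitrary Boolean function of two prices. For maximum volume matching they obtain a lower bound of $\Omega(n\log n)$ comparisons, but only $\Omega(n\sqrt{\log n})$ binary queries. The gap is inherited from Boppana's bound for element distinctness on a small domain~\cite{B94}. Behind it lies a general question.

\begin{description}
\item\textbf{On a small price range, are arbitrary queries more powerful than comparisons?}
\end{description}

For Task 1 we show that, up to a small change in the error, they are not, whatever the statistic.

\begin{theorem}\label{thm:baby1}
Fix $0<\gamma\le1$ and a statistic with the three properties above. If a deterministic algorithm estimates it to within $\eps n$ using $T$ binary queries on a range of at least $3n/\gamma$ prices, then median splitting estimates it to within $(\eps+\gamma)n$ using $O(T+n)$ comparisons.
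\end{theorem}

For Task 2 the corresponding statement is false (Proposition~\ref{prop:exactfails}). We prove a general lower bound instead, which has the following special case. Throughout, $[n]=\{1,\dots,n\}$ and $\log$ is to base two.

\begin{theorem}\label{thm:baby2}
Deciding deterministically whether $n$ numbers from $[n]$ are distinct requires $(\frac12-o(1))\,n\log n$ binary queries.
\end{theorem}

\subsection{Preliminaries}

\begin{definition}[$k$-local tree]
Let $D$ be a finite set. A \textbf{$k$-local tree} $\T$ on $D^n$ is a deterministic binary decision tree in which each internal node evaluates an arbitrary Boolean function of at most $k$ coordinates. Its output on $x$ is $\T(x)$. It \textbf{approximates} $F$ within $\eps n$ if $|\T(x)-F(x)|\le\eps n$ for all $x\in D^n$.
\end{definition}

The binary query model is the case $k=2$. In this model and in the comparison model we count only queries; all other computation is free.

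\begin{definition}[symmetric, Lipschitz, ordinal]
A function $F$ on lists of length $n$ is \textbf{symmetric} if rearranging the list does not change it. A real-valued $F$ is \textbf{Lipschitz} if replacing one entry changes it by at most $1$.

An \textbf{order} is a pair consisting of a price in $\mathbb N$ and a label from a finite set $\Sigma$, for example $\{\text{bid},\text{ask}\}$. A function on lists of orders is \textbf{ordinal} if it depends only on the labels and on the relative order of the prices, including ties. Algorithms on lists of orders see the labels for free.
\end{definition}

Let $\dist(x,y)$ be the least Hamming distance between $x$ and a rearrangement of $y$. Every symmetric Lipschitz $F$ satisfies $|F(x)-F(y)|\le\dist(x,y)\le n$.

\begin{definition}[imitation]
Let $\nu$ be a distribution on $D$ and let $r\le n$. A random list $Y\in D^n$ \textbf{$r$-imitates} $\nu$ if its law is invariant under rearrangement and $(Y_1,\dots,Y_r)$ is within total variation distance $1/r$ of the product distribution $\nu^r$.
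\end{definition}

For example, a random permutation of $[n]$ $r$-imitates the uniform distribution when $r^3\le n$.

\subsection{Results, techniques, and discussion}

The closest earlier results are the following.
\begin{itemize}
\item Moran, Snir and Manber~\cite{MSM85} showed that, for an order-invariant problem on a large enough domain, $k$-local queries can be replaced by queries that depend only on relative order. Their simulation is exact and needs no symmetry, but the size of the domain comes from Ramsey's theorem.
\item Boppana~\cite{B94} proved that element distinctness on the domain $[n]$ needs $\Omega(n\sqrt{\log n})$ binary queries. We know of no later improvement.
\item Garg and Sarswat~\cite{GS24} reduced that problem to maximum volume matching and asked for the resulting gap to be closed. They also used median splitting to clear uniform price auctions in linear time.
\end{itemize}

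Our main result is a simulation theorem for domains of linear size. The constants hidden in Theorems~\ref{thm:sim} and~\ref{thm:samples} are absolute.

\begin{theorem}[Result 1]\label{thm:sim}
Let $F$ be a symmetric, ordinal, Lipschitz function of $n$ orders with labels in $\Sigma$. Let $\eps\ge0$, $0<\gamma\le1$ and $N\ge3n/\gamma$. Suppose that $T$ deterministic $k$-local queries suffice to approximate $F$ within $\eps n$ when all prices lie in $[N]$. Then median splitting approximates $F$ within $(\eps+\gamma)n$ on all inputs, deterministically, using
\[
O\bigl(k^2\gamma^{-2}\,(T+n\log(2|\Sigma|))\bigr)
\]
comparisons.
\end{theorem}

Theorem~\ref{thm:baby1} is the case $k=|\Sigma|=2$. If the statistic is not ordinal, comparisons are of no use, but the tree can still be replaced by sampling.

\begin{theorem}[Result 2]\label{thm:samples}
Let $F:D^n\to\mathbb R$ be symmetric and Lipschitz, where $|D|\ge2$, and let $0<\gamma\le1$. Suppose that a $k$-local tree of depth $T$ approximates $F$ within $\eps n$. Then some randomized algorithm reads at most
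\[
2^{O(k^2\gamma^{-2}(1+T/n))}\log|D|
\]
entries and, on every input, estimates $F$ with expected error at most $(\eps+\gamma)n$.
\end{theorem}

In particular, fix $k$ and $\gamma$ and let $|D|\le n^{O(1)}$. If expected error $(\eps+\gamma)n$ needs $n^{\Omega(1)}$ samples, then worst-case error $\eps n$ needs $\Omega(n\log n)$ deterministic queries. For the number of distinct values, $o(n\log n)$ queries do essentially no better than always answering $n/2$.

\begin{corollary}\label{cor:distinct}
Fix $k$ and $0<\gamma\le\frac12$. A $k$-local tree on $[n]^n$ that approximates the number of distinct entries within $(\frac12-\gamma)n$ has depth $\Omega(n\log n)$.
\end{corollary}

Our last result concerns exact computation. It needs only one input at which the function is sensitive.

\begin{theorem}[Result 3]\label{thm:exact}
Let $F$ be any symmetric function on $D^n$ and let $z\in D^n$. For $a\in[n]$, let $m_a$ be the number of $b\in[n]$ such that overwriting $z_a$ with $z_b$ leaves $F(z)$ unchanged. Put $\sigma=\frac1n\sum_a\log(n/m_a)$. Then every $k$-local tree that computes $F$ exactly has depth at least
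\[
\frac nk\,\bigl(\sigma-6\log(\sigma+1)-2\log k-10\bigr).
\]
\end{theorem}

For element distinctness take $z=(1,\dots,n)$. Every $m_a$ is $1$, so $\sigma=\log n$ and Theorem~\ref{thm:baby2} follows. The reduction in~\cite[Section 3]{GS24} decides distinctness on $[n]$ from the maximum volumes of two lists of $2n$ unit orders, each price being a constant in $[n]$ or an input number. So computing the maximum volume also needs $\Omega(n\log n)$ deterministic binary queries.

More generally, let $F$ test whether the input is a rearrangement of $z$, as when hidden prices are checked against a published order book. Then $\sigma$ is the entropy of the distribution of values in $z$.

The factor $1/k$ in Theorem~\ref{thm:exact} is best possible for fixed $k$. The sum of $n$ numbers from $[n]$ has $\sigma=\log n$ at $z=(1,\dots,n)$, and can be computed with $\lceil n/k\rceil\lceil\log(kn)\rceil$ queries. Determinism is also essential. The standard fingerprint, which compares $\sum_ig(x_i)$ with $\sum_vg(v)$ for a few random maps $g:[n]\to\{0,1\}$, decides distinctness on $[n]$ with bounded error and $O(n)$ queries.

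\paragraph{Techniques.}
Results 1 and 2 come from a \emph{transport lemma}. Run a tree of depth $dn$ on independent samples from $\nu$. If $Y$ imitates $\nu$ on $2^{O(d)}$ entries, then the leaf reached typically contains a list close to a rearrangement of $Y$. The difficulty is that a leaf is not a product set. Only about $n/d$ coordinates can be changed freely at one time, and we must change nearly all of them. We change them in rounds, handing out the entries of $Y$ through random assignments. Each assignment uses almost every entry offered to it, yet looks to any single coordinate like a fresh sample from $\nu$. This keeps later rounds from getting stuck.

For Result 3, it helps to see how $\sqrt{\log n}$ arises. At an accepting leaf of a distinctness tree of depth $dn$, about $n/d$ coordinates share no query with one another, and their values are forced by the rest. The leaf therefore holds at most about an $n^{-n/d}$ fraction of the permutations. There are at most $2^{dn}$ leaves, which gives $d^2=\Omega(\log n)$. We instead fix the other coordinates \emph{before} running the tree. Then only about $n$ queries can branch, and the same comparison gives $d=\Omega(\log n)$.

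\subsection{Other related work}

Edmonds~\cite{E97} reduced the domains needed for Ramsey-type lower bounds on parallel machines. Sampling algorithms for symmetric functions are studied in~\cite{BKS01}, and sampling lower bounds for counting distinct values in~\cite{RRSS09}.

Several of our tools are borrowed. The product structure in Lemma~\ref{lem:basic} is the rectangle property of communication protocols. The rounding step is a basic form of dependent rounding~\cite{GKPS06}. The use of a random order to keep chains of dependence short is due to Nguyen and Onak~\cite{NO08}. Conditioning on samples to make further samples nearly independent appears in~\cite{M08,RT12}. The count in Section~\ref{sec:exact} is in the spirit of the coding lemma of Paturi, Pudl\'ak and Zane~\cite{PPZ99}. The algorithm in Proposition~\ref{prop:exactfails} is the familiar blackboard protocol in which only new values are announced (see~\cite{BO15}).

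\vspace{0.4cm}\noindent\textbf{Organization of the paper.} Section~\ref{sec:transport} proves the transport lemma. Results 1, 2 and 3 are proved in Sections~\ref{sec:sim}, \ref{sec:samples} and~\ref{sec:exact}, respectively. Section~\ref{sec:conclusions} lists open questions.

\section{The transport lemma}\label{sec:transport}

Given $k,T,n$ and $0<\gamma\le1$, set
\begin{equation}\label{eq:params}
\delta=\frac{\gamma^2}{100},\qquad
\Delta=\Bigl\lceil\frac{k(T+n)}{\delta n}\Bigr\rceil,\qquad
K=k\Delta,\qquad r=2^{16K}.
\end{equation}
Then $K\ge\Delta\ge1/\delta\ge100$ and $\log r=O(k^2\gamma^{-2}(1+T/n))$.

\begin{lemma}[transport]\label{lem:transport}
Let $\T$ be a $k$-local tree of depth at most $T$ on $D^n$, and suppose that $n\ge r$. Let $Y$ $r$-imitate $\nu$, and let $X\sim\nu^n$ be independent of $Y$. Then there is a random list $X'$ that always reaches the same leaf as $X$ and satisfies $\E\,\dist(X',Y)\le\gamma n/2$.

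Consequently, if $\T$ approximates a symmetric Lipschitz $F$ within $\eps n$, then
\begin{equation}\label{eq:transport}
\E\,|\T(X)-F(Y)|\le(\eps+\gamma/2)\,n.
\end{equation}
\end{lemma}

The consequence holds because $\T(X)=\T(X')$. The rest of this section constructs $X'$.

\subsection{Useful lemmas}

Consider the queries on the path to a leaf. Let $\deg_i$ be the number of them that involve coordinate $i$, so that $\sum_i\deg_i\le kT$. Two coordinates are \emph{neighbors} if one of these queries involves both. A set with no two neighbors is \emph{independent}. For an input $x$, these terms refer to the leaf that $x$ reaches. The \emph{line} of $i$ at $x$ is
\[
L_i(x)=\{v\in D: \text{replacing $x_i$ by $v$ does not change the leaf}\}.
\]
It is the set of values that give the recorded answers to the queries involving $i$. So, for a given leaf, it depends only on the entries at the neighbors of $i$.

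\begin{lemma}\label{lem:basic}
Fix $I\subseteq[n]$ and the entries outside $I$, and consider only inputs with these entries.
\begin{itemize}
\item[(a)] Let $q(\ell)$ be the number of queries on the path to a leaf $\ell$ that involve a coordinate of $I$. Then $\sum_\ell2^{-q(\ell)}\le1$, where the sum is over the leaves that are reached.
\item[(b)] If $x$ reaches $\ell$ and $I$ is independent at $\ell$, then the assignments to $I$ that reach $\ell$ form the product set $\prod_{i\in I}L_i(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Queries that avoid $I$ have forced answers. Contract them and apply Kraft's inequality to get (a). In (b), each query on the path constrains at most one coordinate of $I$.
\end{proof}

\begin{lemma}\label{lem:lines}
Let $x\sim\nu^n$, write $L_i=L_i(x)$, and fix coordinates $i\ne i'$ and a number $\theta>0$. Then
\begin{itemize}
\item[(a)] $\Pr[\deg_i\le\Delta\text{ and }\nu(L_i)<\theta]\le2^\Delta\theta$;
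\item[(b)] $\displaystyle\E\Bigl[\mathbf 1\{i,i'\text{ are not neighbors}\}\,\frac{\nu(L_i\cap L_{i'})}{\nu(L_i)\,\nu(L_{i'})}\Bigr]\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), fix all entries except $x_i$. By Lemma~\ref{lem:basic}(a), at most $2^\Delta$ reachable leaves have $\deg_i\le\Delta$. Each is reached with probability equal to the measure of its line.

For (b), fix all entries except $x_i$ and $x_{i'}$. By Lemma~\ref{lem:basic}(b), the leaves at which $i,i'$ are not neighbors correspond to disjoint rectangles $L\times L'\subseteq D^2$. Such a rectangle has probability $\nu(L)\nu(L')$, so it contributes at most $\nu(L\cap L')$. The sets $L\cap L'$ are disjoint, since each point $(v,v)$ lies in at most one rectangle.
\end{proof}

\begin{lemma}\label{lem:round}
Let $(p_{ij})$ be a nonnegative matrix with row sums $1$ and column sums $c_j$. There is a random map $J$ from rows to columns such that $\Pr[J(i)=j]=p_{ij}$, and column $j$ is missed with probability $\max\{0,1-c_j\}$.
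\end{lemma}

\begin{proof}
Consider the polytope of nonnegative matrices with row sums $1$ and $j$th column sum between $\lfloor c_j\rfloor$ and $\lceil c_j\rceil$. Its constraints are those of a bipartite flow problem, so its vertices are integral. Write $(p_{ij})$ as a convex combination of vertices and pick a vertex accordingly. A column with $c_j\ge1$ is always used. A column with $c_j<1$ is used at most once, hence with probability $c_j$.
\end{proof}

\subsection{The process}

Put
\[
s=4^K,\qquad m=\Bigl\lfloor\frac n{K^2s}\Bigr\rfloor,\qquad\theta=\delta2^{-K}.
\]
Since $n\ge2^{16K}$ and $2^K\ge K^4\ge\delta^{-4}$, we have
\begin{equation}\label{eq:sizes}
m\ge2^{13K},\qquad K^2s\le\delta n,\qquad s\theta\ge\delta^{-3}.
\end{equation}

Choose a uniformly random ordering $\pi$ of the coordinates, independently of $X$ and $Y$. Cut its first $K^2ms$ positions into $K^2$ consecutive \emph{rounds}, each made of $m$ \emph{batches} of $s$ positions. The coordinates left over, at most $\delta n$ of them, are \emph{idle}.

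Degrees and neighbors now refer to the leaf of $X$. A coordinate is \emph{active} if it is not idle, has degree at most $\Delta$, and has no neighbor in its own round. A coordinate of degree at most $\Delta$ has at most $K$ neighbors.

\begin{algorithm}[H]
\caption{Moving $X$ toward $Y$ inside its leaf}\label{alg:transport}
\begin{algorithmic}
\State $x\gets X$
\For{each round, in order}
 \State $L_i\gets L_i(x)$ for every active $i$ in the round
 \For{each batch $B$ of the round, with independent randomness}
  \State $N_i\gets|\{j\in B:Y_j\in L_i\}|$ for every active $i\in B$
  \State $p_{ij}\gets\mathbf 1\{Y_j\in L_i\}/N_i$ for every active $i\in B$ with $N_i>0$ and every $j\in B$
  \State draw $J$ as in Lemma~\ref{lem:round}, and set $x_i\gets Y_{J(i)}$ for these $i$
 \EndFor
\EndFor
\State \Return $X'=x$
\end{algorithmic}
\end{algorithm}

The active coordinates of a round form an independent set. By Lemma~\ref{lem:basic}(b), the leaf therefore never changes. Each coordinate is updated at most once, so $\dist(X',Y)$ is at most the number of indices $j$ that are idle or missed by the map $J$ of their batch.

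\subsection{Analysis}

Fix the positions of one batch, and let $B$ be the random set of coordinates occupying them. We compare the process with an \emph{ideal experiment}. There, $x\sim\nu^n$, the ordering $\pi$, and the tuple $(Y_j)_{j\in B}\sim\nu^s$ are drawn independently, and the leaf and the lines are those of $x$.

\begin{claim}\label{claim:local}
Let $i,i'$ be the coordinates at two fixed, possibly equal, positions of the batch. Let $\phi\in[0,1]$ be a function of the leaf, $\pi$, $L_i$, $L_{i'}$ and $(Y_j)_{j\in B}$ that vanishes unless $i$ and $i'$ are active. Then the expectations of $\phi$ in Algorithm~\ref{alg:transport} and in the ideal experiment differ by at most $\delta/s$.
\end{claim}

\begin{proof}
We first realize the ideal experiment by a \emph{reference process} that uses the same $X$ and $\pi$. When its round comes, each active coordinate $j$ draws $s$ fresh samples from $\nu$. It takes a uniformly random one of those that lie in $L_j$, and keeps its value if there is none.

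Thus $x_j$ is kept with probability $(1-\nu(L_j))^s$, and is otherwise redrawn from $\nu$ conditioned on $L_j$. For a fixed ordering and leaf, this update preserves $\nu^n$ conditioned on the leaf. Updates within a round do not affect one another's lines, so they may be done one at a time. Averaging over the leaf, the state at the start of every round has law $\nu^n$, whatever $\pi$ is. Taking the state at the start of the round of $B$, together with fresh samples for $(Y_j)_{j\in B}$, gives the ideal experiment.

Next we find the updates that can affect $\phi$. Let $C$ be the set of coordinates that can be reached from $i$ or $i'$ by a path of one or more steps between neighbors, on which all coordinates are active and the rounds strictly decrease. The set $C$ is determined by $(X,\pi)$. In both processes, the line used by a member of $C$, or by an active $i$ or $i'$, is determined by $X$ and the new values of members of $C$ from earlier rounds.

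Call $(X,\pi)$ \emph{regular} if $|C|\le2^{5K}$ and no two members of $C$ share a batch. Given $X$ and $i$, at most $K^t$ paths of $t$ steps start at $i$ and use only coordinates of degree at most $\Delta$. The $t$ later coordinates of such a path appear in decreasing order in $\pi$ with probability $1/t!$. The same holds for $i'$. Hence $\E|C|\le2e^K$, and
\[
\Pr[|C|>2^{5K}]\le2e^K2^{-5K}\le2^{-3K}.
\]
Now condition on $X$, on $i$ and $i'$, and on which coordinates belong to each round. This determines $C$, and leaves the earlier rounds divided uniformly at random into batches. Two members of $C$ share a batch with probability at most $1/m$. If $|C|\le2^{5K}$, then by \eqref{eq:sizes} some pair does so with probability at most $2^{10K}/m\le2^{-3K}$. So $(X,\pi)$ is regular except with probability at most $2\cdot2^{-3K}$.

Fix a regular $(X,\pi)$, and for the moment fix $Y$. In Algorithm~\ref{alg:transport}, the members of $C$ in any one round lie in different batches. Given the history, they are therefore updated independently. By Lemma~\ref{lem:round}, each takes a uniformly random entry of $Y$ among those of its batch that lie in its line, and keeps its value if there is none. By induction on the rounds, these rules determine the joint law of the new values on $C$.

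It follows that the conditional expectation of $\phi$ depends on $Y$ only through $B$ and the batches that meet $C$. These contain at most $(2^{5K}+1)s\le r$ entries. Since $Y$ is independent of $(X,\pi)$ and $r$-imitates $\nu$, replacing these entries by independent samples from $\nu$ changes the expectation by at most $1/r$. After the replacement, $B$ and each member of $C$ have their own $s$ fresh samples, exactly as in the reference process.

The total difference is at most $2\cdot2^{-3K}+1/r\le3\cdot2^{-3K}\le\delta/s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Call $i\in B$ \emph{good} if it is active, $\nu(L_i)\ge\theta$, and $N_i\ge(1-\delta)s\,\nu(L_i)$. Let $G$ be the set of good coordinates, and put
\[
\tilde c_j=\sum_{i\in G}p_{ij},\qquad N_{ii'}=|\{j\in B:Y_j\in L_i\cap L_{i'}\}|.
\]
Expanding the square gives
\begin{equation}\label{eq:square}
\sum_{j\in B}(1-\tilde c_j)^2
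=s-2|G|+\sum_{i\in G}\frac1{N_i}+\sum_{\substack{i,i'\in G\\i\ne i'}}\frac{N_{ii'}}{N_iN_{i'}}.
\end{equation}
We bound the last three terms in turn.

\emph{The size of $G$.} In the ideal experiment, the coordinate $i$ at a given position can fail to be good in four ways.
\begin{itemize}
\item Its degree exceeds $\Delta$. This has probability at most $kT/(n\Delta)\le\delta$.
\item Its degree is at most $\Delta$, but it has a neighbor in its round. This has probability at most $K/K^2\le\delta$.
\item Its degree is at most $\Delta$, but $\nu(L_i)<\theta$. By Lemma~\ref{lem:lines}(a), this has probability at most $\delta$.
\item It has $\nu(L_i)\ge\theta$, but the binomial variable $N_i$ is too small. By Chebyshev's inequality and \eqref{eq:sizes}, this has probability at most $1/(\delta^2s\theta)\le\delta$.
\end{itemize}
By Claim~\ref{claim:local}, $\E|G|\ge(1-5\delta)s$ in Algorithm~\ref{alg:transport}.

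\emph{The diagonal terms.} Every good $i$ has $1/N_i\le1/((1-\delta)s\theta)\le\delta$.

\emph{The cross terms.} For two distinct positions, let $\phi=N_{ii'}/(N_iN_{i'})$ if both coordinates are good, and $\phi=0$ otherwise. Then $\phi\in[0,1]$. Two good coordinates of $B$ are not neighbors. In the ideal experiment $\E[N_{ii'}\mid x,\pi]=s\,\nu(L_i\cap L_{i'})$, so Lemma~\ref{lem:lines}(b) gives
\[
\E\,\phi\le\frac1{(1-\delta)^2s}\le\frac{1+3\delta}s .
\]
By Claim~\ref{claim:local}, $\E\,\phi\le(1+4\delta)/s$ in Algorithm~\ref{alg:transport}.

The expectation of \eqref{eq:square} is therefore at most
\[
s-2(1-5\delta)s+\delta s+(1+4\delta)s=15\delta s.
\]
The $j$th column sum of $(p_{ij})$ is at least $\tilde c_j$. By Lemma~\ref{lem:round} and the Cauchy--Schwarz inequality, the expected number of missed indices in $B$ is at most $\E\sum_{j\in B}|1-\tilde c_j|\le\sqrt{15\delta}\,s$. Summing over the batches and adding the idle indices,
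\[
\E\,\dist(X',Y)\le(\sqrt{15\delta}+\delta)\,n\le4\sqrt\delta\,n\le\gamma n/2.\qedhere
\]
\end{proof}

\section{Simulation by comparisons}\label{sec:sim}

We now prove Theorem~\ref{thm:sim}. The comparison algorithm learns a coarse description of its input and builds a distribution $\nu$ from it. It then asks what the tree would answer on independent samples from $\nu$.

\begin{lemma}\label{lem:profile}
Let $r\ge2$ and $w\ge1$ be integers with $r^3\le n$. Given a list $z$ of $n$ orders, median splitting with $O(n\log r)$ comparisons determines a distribution $\nu$ on $[wn]\times\Sigma$ with the following property. Some random list $Y\in([wn]\times\Sigma)^n$ $r$-imitates $\nu$ and satisfies $\E|F(Y)-F(z)|\le n/w$ for every symmetric, ordinal, Lipschitz $F$.
\end{lemma}

\begin{proof}
Start with all the orders in one \emph{open} block. While an open block has more than $n/r^3$ orders, split it at its median price. The orders at that price form a \emph{tied} block, and those below and above it form two open blocks, each of at most half the size. Discard empty blocks. Medians can be found with linearly many comparisons~\cite{BFPRT73}, so the total is $O(n\log r)$.

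Let block $b$ contain $n_b$ orders. Divide $[wn]$ into intervals $I_b$ of length $wn_b$, placed in the same order as the blocks. Number the points of each interval from $0$.

To sample from $\nu$, pick a uniformly random order of $z$ and keep its label. If its block $b$ is tied, its new price is point $0$ of $I_b$. If $b$ is open, its new price is a uniformly random point of $I_b$. This distribution depends only on the blocks and the labels, so the algorithm knows it.

To define $Y$, choose an independent uniform shift $u_b\in\{0,\dots,wn_b-1\}$ for each open block, and put $u_b=0$ for each tied block. Number the distinct prices in block $b$ as $0,1,\dots$ in increasing order. Move every order with price number $a$ to point $(u_b+a)\bmod wn_b$ of $I_b$. Finally, shuffle the list uniformly.

A block wraps around the end of its interval with probability less than $1/w$. Resetting $u_b$ to $0$ in the blocks that wrap gives a list with the same labels and relative order as $z$, up to rearrangement. This changes at most $n/w$ entries in expectation, so $\E|F(Y)-F(z)|\le n/w$.

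It remains to check imitation. The first $r$ entries of $Y$ come from $r$ orders of $z$ drawn without replacement. Couple them with $r$ orders drawn with replacement. Except with probability at most
\[
\binom r2\Bigl(\frac1n+\frac1{r^3}\Bigr)\le\frac1r,
\]
the two draws agree and no two of the orders lie in the same open block. Given such a draw, the new prices in open blocks are independent and uniform in their intervals, as they are under $\nu^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Reading the labels costs $n\lceil\log|\Sigma|\rceil$ queries. So the given algorithm yields a $k$-local tree $\T$ on $([N]\times\Sigma)^n$ of depth at most $T'=T+n\lceil\log|\Sigma|\rceil$. Define $r$ by \eqref{eq:params} with $T'$ in place of $T$. The claimed bound on the number of comparisons then follows from a bound of $O(n\log r)$.

If $n<r^3$, sort the input $z$ and output $F(z)$. Otherwise apply Lemma~\ref{lem:profile} with $w=\lceil2/\gamma\rceil$, which satisfies $wn\le N$. Output the number $\E_{X\sim\nu^n}\T(X)$. It depends only on $\nu$, so it needs no further comparisons and no randomness. By \eqref{eq:transport},
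\[
|\E\,\T(X)-F(z)|\le\E|\T(X)-F(Y)|+\E|F(Y)-F(z)|\le(\eps+\gamma/2)n+\gamma n/2.\qedhere
\]
\end{proof}

\subsection{An exact simulation is impossible}

\begin{proposition}\label{prop:exactfails}
Let $h=\lfloor\sqrt n\rfloor$, and let $F$ be the smaller of $h+1$ and the number of distinct prices. Then $F$ is symmetric, ordinal and Lipschitz. On the range $[N]$ it can be computed exactly with $n+h\lceil\log N\rceil$ queries of arity one. Computing it exactly by comparisons takes $\Omega(n\log n)$ of them.
\end{proposition}

\begin{proof}
The three properties are immediate. For the upper bound, scan the list and ask whether each price is among those already seen. If it is not, read its bits. Stop on meeting the $(h+1)$st new price.

For the lower bound, allow three-way comparisons, and take an input with exactly $h$ distinct prices. The comparisons with outcome ``equal'' must connect each class of equal prices. Otherwise we could double all prices and add one to those in a single component of a disconnected class. This preserves every outcome and changes $F$. So the leaf determines the partition of the coordinates into classes, and there are at least $h^{n-h}$ such partitions.
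\end{proof}

\section{From queries to samples}\label{sec:samples}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Define $r$ by \eqref{eq:params}. If $n<r^3$, read the whole input. Otherwise let $M=\lceil2r^5\ln|D|\rceil$, and read the entries $W_1,\dots,W_{Mr}$ at independent uniformly random positions. The number $Mr$ is within the claimed bound.

The estimate will always be one of the finitely many outputs of the tree $\T$. By the minimax theorem, it suffices to achieve expected error $(\eps+\gamma)n$ when the input $Z$ is drawn from an arbitrary known distribution.

Let $h_t=H(W_{t+1}\mid W_1,\dots,W_t)$, with entropy in nats and the sequence of samples continued as far as needed. The samples are exchangeable, so $\ln|D|\ge h_0\ge h_1\ge\dots\ge0$. Hence some $t\in\{0,r,\dots,(M-1)r\}$ has $h_t-h_{t+r}\le1/(2r^5)$.

Given $W_1,\dots,W_t$, let $\nu$ be the conditional law of $W_{t+1}$. The estimator draws $X\sim\nu^n$ by itself and outputs $\T(X)$.

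Let $\mu$ be the conditional law of $(W_{t+1},\dots,W_{t+r})$. All its marginals equal $\nu$, so
\[
\E\,\mathrm{KL}(\mu\,\|\,\nu^r)=rh_t-\sum_{j=0}^{r-1}h_{t+j}\le\frac1{2r^4}.
\]
By the inequalities of Pinsker and Jensen, the expected total variation distance between $\mu$ and $\nu^r$ is at most $1/(2r^2)$. So this distance is at most $1/(2r)$, except with probability $1/r$.

Condition on values of $W_1,\dots,W_t$ for which it is at most $1/(2r)$, and let $Y$ be a uniformly shuffled copy of $Z$. Drawing $r$ entries with or without replacement differs by at most $r^2/(2n)\le1/(2r)$ in total variation. Thus $Y$ $r$-imitates $\nu$, and it is independent of $X$. Since $F(Y)=F(Z)$, inequality \eqref{eq:transport} bounds the expected error by $(\eps+\gamma/2)n$.

For all other values of $W_1,\dots,W_t$, the error is at most $\eps n+n$. The overall expected error is at most $(\eps+\gamma/2+1/r)n\le(\eps+\gamma)n$.
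\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:distinct}]
Let the tree have depth $T$, define $r$ by \eqref{eq:params}, and suppose that $n\ge r^6$. Let $\nu$ be uniform on $[n]$. Two random lists $r$-imitate $\nu$. One is a uniformly random permutation, which has $n$ distinct entries. For the other, draw $\lfloor\sqrt n\rfloor$ independent samples from $\nu$ and let each entry independently copy a random one of them. This list has at most $\sqrt n$ distinct entries.

Applying \eqref{eq:transport} to both lists, with $\eps=\frac12-\gamma$, gives
\[
n-\sqrt n\le2(\eps+\gamma/2)n=(1-\gamma)n.
\]
This is false, because $\sqrt n\ge r^3>1/\gamma$. Hence $n<r^6$, which gives $T=\Omega(n\log n)$.
\end{proof}

\section{Exact computation and element distinctness}\label{sec:exact}

In this section we prove Theorem~\ref{thm:exact}. Let $\T$ compute $F$ and have depth $T$. Regard it as a $k$-local tree on $[n]^n$ by running it on $(z_{x_1},\dots,z_{x_n})$ when the input is $x$. Lines are now subsets of $[n]$.

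If $x$ is a permutation, then correctness and symmetry give $|L_i(x)|\le m_{x_i}$. Define the \emph{excess} of coordinate $i$ as
\[
e_i(x)=\log\frac n{|L_i(x)|}-\deg_i(x).
\]
For a uniformly random permutation $x$ and an independent uniformly random coordinate $i$, we then have
\begin{equation}\label{eq:sigma}
\sigma\le\E\deg_i+\E\,e_i.
\end{equation}
The excess measures how much more a line has shrunk than by one halving per query. We show that it is rarely large.

\begin{claim}\label{claim:excess}
For every integer $d\ge0$ and real $t\ge0$,
\[
\Pr[\deg_i=d\text{ and }e_i\ge t]\le6k(d+1)\,2^{-t/2}.
\]
\end{claim}

\begin{proof}
The excess never exceeds $\log n$, so assume that $t\le\log n$. Call a set of coordinates \emph{tight} at $x$ if it is independent and all its members have excess at least $t$. Let $\alpha(x)$ be the largest size of a tight set.

Fix a set $I$ of size $s\ge1$ and the entries outside $I$. We count the completions at which $I$ is tight. Suppose that such a completion reaches the leaf $\ell$. Since $I$ is independent there, $q(\ell)=\sum_{i\in I}\deg_i$. By Lemma~\ref{lem:basic}(b), the number of completions that reach $\ell$ is
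\[
\prod_{i\in I}|L_i|\le(n2^{-t})^s\,2^{-q(\ell)}.
\]
Summing over these leaves and using Lemma~\ref{lem:basic}(a), at most $(n2^{-t})^s$ completions make $I$ tight.

There are $\binom ns$ choices of $I$, and $n!/s!$ ways for a permutation to fill the entries outside $I$. Therefore
\[
\Pr[\alpha\ge s]\le\binom ns\frac{(n2^{-t})^s}{s!}\le\Bigl(\frac{e^2n^22^{-t}}{s^2}\Bigr)^s.
\]
This is at most $4^{-s}$ once $s\ge2en2^{-t/2}$. Since $n2^{-t/2}\ge1$, we get
\[
\E\,\alpha\le2en2^{-t/2}+\tfrac13\le6n2^{-t/2}.
\]

A coordinate of degree $d$ has at most $(k-1)d$ neighbors. Choosing an independent set greedily shows that at most $k(d+1)\alpha(x)$ coordinates have degree $d$ and excess at least $t$. Take expectations and divide by $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For $u\ge0$, apply Claim~\ref{claim:excess} with $t=u+2\log k+6\log(d+1)$ and sum over $d$:
\[
\Pr\bigl[e_i-2\log k-6\log(\deg_i+1)\ge u\bigr]\le6\cdot2^{-u/2}\sum_{d\ge0}\frac1{(d+1)^2}\le10\cdot2^{-u/2}.
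\]
We have $\int_0^\infty\min\{1,10\cdot2^{-u/2}\}\,du=2\log10+2/\ln2<10$. Write $\bar d=\E\deg_i$. By \eqref{eq:sigma} and the concavity of the logarithm,
\[
\sigma\le\bar d+6\log(\bar d+1)+2\log k+10.
\]
If $\bar d\le\sigma$, this gives $\bar d\ge\sigma-6\log(\sigma+1)-2\log k-10$. If $\bar d>\sigma$, that inequality is trivial. Finally, $T\ge n\bar d/k$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For deterministic approximation of symmetric, ordinal, Lipschitz statistics, a linear price range is enough to make bounded-arity queries no stronger than median splitting, up to a constant factor and a small added error. For exact computation such queries can be stronger, but for element distinctness they save at most a constant factor. Some questions remain.
\begin{itemize}
\item What is the best overhead in Theorem~\ref{thm:sim} as a function of $k$ and $\gamma$? Proposition~\ref{prop:exactfails} shows that it cannot be independent of $\gamma$.
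\item For element distinctness on $[n]$ with binary queries, the coefficient of $n\log n$ now lies between $\frac12$ and $1$. We do not know its value.
\item Our proofs use the fact that the leaves partition the inputs. They do not apply to nondeterministic trees, even if each guessed bit is charged as a query. Does element distinctness on $[n]$ need $\Omega(n\log n)$ steps there too?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BKS01} Z.~Bar-Yossef, R.~Kumar and D.~Sivakumar. Sampling algorithms: lower bounds and applications. In \emph{STOC}, 2001.

\bibitem{BFPRT73} M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest and R.~E. Tarjan. Time bounds for selection. \emph{J. Comput. Syst. Sci.}, 7(4), 1973.

\bibitem{B94} R.~B. Boppana. The decision-tree complexity of element distinctness. \emph{Inf. Process. Lett.}, 52(6), 1994.

\bibitem{BO15} M.~Braverman and R.~Oshman. On information complexity in the broadcast model. In \emph{PODC}, 2015.

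\bibitem{E97} J.~Edmonds. Removing Ramsey theory: lower bounds with smaller domain size. \emph{Theor. Comput. Sci.}, 172, 1997.

\bibitem{GKPS06} R.~Gandhi, S.~Khuller, S.~Parthasarathy and A.~Srinivasan. Dependent rounding and its applications to approximation algorithms. \emph{J. ACM}, 53(3), 2006.

\bibitem{GS24} M.~Garg and S.~Sarswat. The exchange problem. arXiv:2403.03046, 2024.

\bibitem{M08} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19(4), 2008.

\bibitem{MSM85} S.~Moran, M.~Snir and U.~Manber. Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM}, 32(4), 1985.

\bibitem{NO08} H.~N. Nguyen and K.~Onak. Constant-time approximation algorithms via local improvements. In \emph{FOCS}, 2008.

\bibitem{PPZ99} R.~Paturi, P.~Pudl\'ak and F.~Zane. Satisfiability coding lemma. \emph{Chicago J. Theor. Comput. Sci.}, 1999.

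\bibitem{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{RRSS09} S.~Raskhodnikova, D.~Ron, A.~Shpilka and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 39(3), 2009.

\end{thebibliography}
\end{document}
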